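# Stochastic Stability Under Adaptive Attacks in Heterogeneous Multi-Player Bandits: How Small Must the Noise Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Game-theoretic policies for heterogeneous multi-player bandits find the optimal matching by running a perturbed dynamics whose noise $\epsilon$ is "small enough". We ask how small this is when an adversary watches the $K$ players and attacks with probability at most $p$ per step. For the matching phase of Magesh and Veeravalli, in which the players broadcast a one-bit mood, we show that $\ln(1/\epsilon)$ polynomial in $K$ and the inverse gap suffices. The standard dynamics without communication, known as CSMA or Glauber dynamics, also keeps the optimal matching stochastically stable against every such adversary. However, we prove that it needs doubly exponentially small noise: with three usable arms per player, the threshold is $\ln(1/\epsilon)=p\,2^{\Theta(K)}$. Short of this threshold, an adaptive adversary can remove a constant fraction of the welfare, although i.i.d. attacks of the same strength are nearly harmless. The proof embeds a binary counter in a weighted matching problem, and the adversary uses the counter as a ratchet.

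## I. Introduction

In a multi-player multi-armed bandit, $K$ players repeatedly choose among $M$ arms, and players who collide receive nothing. When the mean rewards differ across players, the goal is to reach a maximum-weight matching without a controller.

One approach [4] adapts the content and discontent dynamics of Marden, Young and Pao [3]. After estimating their means, the players run a *matching phase* with noise $\epsilon$. Young's theory [2] then shows that the optimal matching is *stochastically stable*, meaning that its stationary probability tends to one as $\epsilon\to0$.

Adversarial collisions were studied for homogeneous players in [7] and for heterogeneous players by Magesh and Veeravalli [1]. In the matching phase of [1], a content player ignores zero rewards, since they may be attacks. To compensate, the players broadcast their moods. This design draws on [5] and its analysis on [6]. The analysis treats the attacked process as one fixed Markov chain and takes $\epsilon$ small enough for that chain.

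Two questions follow. How small must $\epsilon$ be if the attacks react to the state of the players? And what does the mood bit buy? The natural comparison is the classical rule that also ignores zero rewards but sends no messages: take a free arm and hold it for a time that grows with its utility. This is idealized CSMA [8], or Glauber dynamics on matchings. Chains of this type find nearly maximum matchings in polynomial time when there are no attacks [9], [10].

Earlier robustness results for stochastic stability [6], [11], [12] concern the limit $\epsilon\to0$. The adaptive scheduler of [13] can defeat a noisy dynamics, but it chooses who moves, whereas our adversary only changes probabilities by a factor close to one. Our attack uses an idea of Azar et al. [14], who bias a random walk by tilting it exponentially in the distance to a target. Such a tilt is powerful only when distances are long. Unweighted matchings that can be connected above a size threshold can be connected in polynomially many steps [15]. Our construction shows that weights can force exponentially many. Its counter is a variant of the Chinese rings puzzle, and similar long paths for Boolean formulas appear in [16].

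**Our Contributions:** We show that the mood bit is not needed for stochastic stability, but that it changes the required noise by a full exponential relative to CSMA. The main result is an instance on which rare adaptive attacks hold CSMA a constant fraction below the optimum, even when $\ln(1/\epsilon)$ is as large as $p\,2^{K/20}$. We match this up to the constant in the exponent. We also give an explicit guarantee for the matching phase of [1] that holds uniformly over adaptive adversaries.

## II. System Model

There are $K$ players and $M>K$ arms. We study the matching phase, so each player $k$ already knows its utilities $u_k(m)\in[0,1)$, which are its estimated mean rewards. Arm $m$ is *usable* for $k$ if $u_k(m)>0$. In that case $e=(k,m)$ is an *edge* with utility $u_e$. Each player has at most $d$ usable arms. A pull gives a positive reward exactly when the arm is usable, unattacked and pulled by nobody else.

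A *matching* $z$ is a set of edges with distinct players and distinct arms, and it may leave players unmatched. Its welfare is $u(z)=\sum_{e\in z}u_e$. Let $J_1\ge J_2$ be the welfare of the best and second-best matchings.

At each step the adversary draws a set of arms to attack. It knows the utilities, the past and the current state $Z_t$ of the players, but not their current random choices. It has *strength* $p<1$ if, given the past, the set is nonempty with probability at most $p$. This is a uniform version of the assumption in [1] that a step is free of attacks with positive probability. The adversary is *memoryless* if its sets are i.i.d. and independent of the players.

A *long-run law* $\pi$ is any limit point of $\frac1T\sum_{t\le T}\Pr(Z_t=\cdot)$. When the states are matchings, its *loss* is
$$J_1-\sum_z\pi(z)u(z).$$
The loss counts only the cost of holding the wrong arms, and not the rewards that attacks destroy directly. Throughout, $b=\ln(1/\epsilon)$.

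## III. Algorithms

> **Algorithm 1 (hold and release, no communication).** A content player pulls the arm it holds and ignores the reward. A discontent player is silent, or equivalently pulls an arm usable by nobody. At each step one uniformly random player revises:
> - If it is content and holds edge $e$, it releases $e$ and becomes discontent with probability $\epsilon^{u_e}$.
> - If it is discontent, it tries at most one arm, choosing each usable arm with probability $1/d$. If the reward is positive, it holds that arm and becomes content.

This is the usual asynchronous model, generated by independent Poisson clocks. The state is the matching of held arms, and there are at most $(d+1)^K$ states. The transition probabilities are
$$P(z+e,z)=\frac{\epsilon^{u_e}}K,\qquad P(z,z+e)=\frac{s}{Kd},\tag{1}$$
where $s\in[1-p,1]$ is the probability that the arm of $e$ is not attacked. Without attacks the chain is reversible with the Gibbs weights
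$$G(z)=d^{-|z|}\epsilon^{-u(z)}.\tag{2}$$

> **Algorithm 2 (matching phase of [1], with $\kappa>M$ and $\beta>0$).** All players start discontent. At each step:
> - A content player pulls its baseline arm with probability $1-\epsilon^\kappa$, and then keeps its baseline whatever the reward. Otherwise it *experiments* with a uniformly random other arm.
> - A discontent player pulls a uniformly random arm.
> - An experimenting or discontent player that pulled $m$ sets $\bar u_k=u_k(m)$ if its reward is positive, and $\bar u_k=0$ otherwise. It becomes content with baseline $(m,\bar u_k)$ with probability $\epsilon^{1-\bar u_k}$, and discontent otherwise.
> - The moods are broadcast. If anyone is discontent, each content player stays content with probability $\epsilon^\beta$.

As in the analysis of [1], the broadcast carries the updated moods.

## IV. Main Result

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every multiple $K$ of $20$ there is an instance with $K$ players, $M\le2K$ arms, $d=3$, utilities at most $4/5$ and $J_1-J_2=1/(10K)$, such that whenever*
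$$0<p\le\tfrac12\qquad\text{and}\qquad CK\le b\le p\,2^{K/20},$$
*some adversary of strength $p$ forces Algorithm 1 to satisfy*
$$\Pr\Big(u(Z_t)\le J_1-\frac K{1000}\Big)\ge1-\epsilon^{1/40}$$
*for every initial state and every $t\ge\lceil\epsilon^{-11/10}\rceil$. The adversary attacks at most one arm at a time.*

For example, when $K$ is large, attacks of probability $2^{-K/40}$ defeat the noise level $\epsilon=\exp(-2^{K/40})$.

**Proof Sketch.** We encode bits as alternating paths. A bit flips quickly if certain arms, freed by other bits, are available as stepping stones, and much more slowly otherwise. Half of the bits form a counter whose two ends are exponentially far apart. The others form a load that lowers the welfare and can change only at the ends of the counter.

The adversary slightly delays backward moves. Across the whole counter these small biases outweigh the cost of one load bit, so the load rises one bit at a time. Slow flips occasionally undo the progress, but the adversary rebuilds it much faster than it is lost. Section V gives the construction and Appendix A the proof.

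Disjoint copies extend the theorem to larger noise.

**Corollary 1.** *There is an absolute constant $C'$ such that, for all $K$, all $0<p\le1/2$ and all*
$$C'\ln(1/p)\le b\le p\,2^{\lfloor K/20\rfloor},$$
*some instance with $K$ players and $d=3$, and some adversary of strength $p$, give Algorithm 1 a loss of at least $K/4000$.*

For fixed $p$, a smaller $b$ does not help. A player whose only usable arm is private and has utility $1/2$ is idle for at least a fraction $\sqrt\epsilon/2$ of the time, even without attacks.

The next theorem shows that adaptivity is essential and that the exponential threshold is the right one. It also limits the fraction of welfare that can be lost.

**Theorem 2.** *For Algorithm 1 and an adversary of strength $p$, the loss of every long-run law is at most:*

*(a) $\dfrac Kb\ln\dfrac{d(d+1)}{1-p}$, if the adversary is memoryless;*

*(b) $\dfrac Kb\ln\big(d(d+1)\big)+\dfrac{(d+1)^K}b\ln\dfrac1{1-p}$, for every adversary;*

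*(c) $\dfrac{J_1}2+\dfrac K{2b}\ln\dfrac{4K^3d^2}{1-p}$, for every adversary.*

By (b), only optimal matchings are stochastically stable, whatever the adversary does. For $d=3$ and $p\le1/2$, any $b$ above a large constant times $1+p\,4^K$ makes the loss smaller than $K/4000$. Together with Corollary 1, this locates the threshold at $b=p\,2^{\Theta(K)}$ for each fixed $p$.

With the mood bit, there is no exponential term in $b$.

**Theorem 3.** *Suppose the optimal matching is unique and matches every player, and let*
$$\gamma=\min\{J_1-J_2,\ \beta,\ 1-\max_eu_e\}.$$
*Let $z^*$ be the state of Algorithm 2 in which everyone is content with the optimal arm and its utility. For every adversary of strength $p$, every long-run law satisfies*
$$\pi(z^*)\ge1-\frac{6(3M)^{2K}}{1-p}\,\epsilon^{\gamma}.$$

Consider the instance of Theorem 1, with $\beta$ fixed and $p\le1/2$. Algorithm 2 holds the optimal matching 99% of the time against every adversary once $b$ is of order $K^2\ln K$. Algorithm 1 does so against memoryless adversaries once $b$ is of order $K^2$. Against an adaptive adversary it still fails at $b=p\,2^{K/20}$.

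We have not optimized the constants. The lower bound concerns Algorithm 1 and not every rule without communication. In particular, we leave open the variant in which a player can move to a free arm without first releasing its own.

## V. The Ratchet

Let $K=20n$, $g=1/20$ and $\omega=\epsilon^{1/5}$. The assumption $b\le p\,2^n$ gives
$$(1-p)^{2^n}\le\epsilon\le\omega.\tag{3}$$

### A. Guarded bits

A *configuration* $x$ consists of $2n$ counter bits $s_1,t_1,\dots,s_n,t_n$ and $2n$ load bits $y_1,\dots,y_{2n}$. Let $L_i$ be the condition $(s_i,t_i)=(0,0)$ and $R_i$ the condition $(s_i,t_i)=(0,1)$. Flipping a bit is *legal* when its guard holds:

| Bit | Guard |
|---|---|
| $s_i$ | $L_{i-1}$ |
| $t_i$ | $R_{i-1}$ and $s_i=1$ |
| $y_j$, $j$ odd | $L_n$ and $y_{j+1}=0$ |
| $y_j$, $j$ even | $R_n$ and $y_{j+1}=0$ |

The conditions $L_0$, $R_0$ and $y_{2n+1}=0$ are always true. Each guard prescribes the values of at most three distinct other bits. We pad it with always-true conditions so that it has exactly three.

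The *penalty* of a load bit is $g$, and that of a counter bit is $g/(2n)$. Let $\phi(x)$ be the total penalty of the bits equal to 1. Let $x^\circ$ have all load bits 1 and all counter bits 0. Let $\psi(x)$ be the least number of legal flips leading from $x$ to $x^\circ$, and put
$$\nu(x)=\omega^{\phi(x)}(1-p)^{\psi(x)}.$$

**Lemma 1.** *Legal flips connect all configurations. Moreover:*

*(i) If $x$ has $r$ load bits equal to 0, then $\nu(x)\le\omega^{(1-g)r}\nu(x^\circ)$.*

*(ii) Every $x'$ on a shortest walk from $x$ to $x^\circ$ has $\nu(x')\ge\omega^{2g}\nu(x)$.*

### B. The instance

Each bit gets a *gadget* with five players $P_0,\dots,P_4$, four *inner* arms $c_1,\dots,c_4$ and two *end* arms $e_0,e_1$. They form the path
$$e_0-P_0-c_1-P_1-c_2-P_2-c_3-P_3-c_4-P_4-e_1 .$$
We specify weights $v_e$ and set $u_e=v_e/5$.

- Each edge at an inner arm has weight 4.
- The edge $(P_0,e_0)$ has weight 2. The edge $(P_4,e_1)$ has weight 2 minus the penalty of the bit.
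- For $j=1,2,3$, player $P_j$ has a *side edge* of weight 1. If the $j$th condition of the guard says that another bit equals $\alpha$, this edge goes to the arm $e_{1-\alpha}$ of that bit. If the condition is always true, it goes to a new private arm.

There are no other edges. This gives $20n$ players with $d=3$, and between $24n$ and $36n+1$ arms if we include one unusable arm. Each player has exactly one usable arm that is not inner, which we call its *outer* arm.

A *hole* of a matching $z$ is an unmatched player or an unmatched inner arm. Define the *defect*
$$\delta(z)=2\cdot\#\{\text{holes}\}+\#\{\text{side edges in }z\},$$
and let $\phi(z)$ be the total penalty of the edges $(P_4,e_1)$ in $z$. Crediting 2 to each matched player and each matched inner arm gives
$$v(z)=72n-\delta(z)-\phi(z).\tag{4}$$

If all inner arms of a gadget are matched, exactly one of its players $P_j$ is off the inner arms, and $j$ determines the inner edges. We then say that the gadget's *token* is at $j$.

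A matching with $\delta=0$ is a *ground state*. In it, each gadget has either $P_0$ on $e_0$ or $P_4$ on $e_1$, and we read these as the bit values 0 and 1. We thus identify ground states with configurations. By (4), the all-zero configuration is the unique optimum and $J_1-J_2=g/(10n)=1/(10K)$.

Call a ground state *loaded* if all its load bits are 1. Its welfare is at most $J_1-2ng/5=J_1-K/1000$.

A *route* is a sequence of matchings, each obtained from the previous one by adding or removing one edge.

**Lemma 2.**

*(i) Every legal flip is realized by a route with $\delta\le5$ and no ground state in its interior.*

*(ii) Consider a route with $\delta\le5$ from a ground state $x$ to a matching $z$, with no ground state in its interior. Then the players of all but at most three gadgets hold the same arms in $z$ as in $x$. If $z$ is a ground state, it equals $x$ or differs from $x$ by one legal flip.*

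*(iii) From every matching $z$ there is a route to a ground state along which $v\ge v(z)-5$.*

### C. The adversary

Let $\mathcal G$ be the set of matchings reachable from ground states by routes with $\delta\le5$. For a non-ground $z\in\mathcal G$, let $A(z)$ be the nonempty set of ground states joined to $z$ by such a route with no ground state in its interior. Define
$$\psi(z)=\min_{x\in A(z)}\psi(x).$$
By Lemma 2(ii), distinct members of $A(z)$ differ by one legal flip. Hence
$$\psi(x)-\psi(z)\in\{0,1\}\quad\text{for all }x\in A(z).\tag{5}$$
Adjacent non-ground states of $\mathcal G$ have the same set $A$, and so the same $\psi$.

The adversary starts *passive*, and does not attack while passive. It becomes *active* when the state is a ground state, and passive again when the state leaves $\mathcal G$. While active it uses one rule:

> If adding an edge $(k,m)$ to the current matching $z$ gives a ground state $x$ with $\psi(x)=\psi(z)+1$, attack arm $m$ with probability $p$.

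Distinct ground states differ in the arms of at least five players, so there is at most one such edge. Since $k$ is then the only discontent player, the attack affects no other move.

Let $\tilde P$ be the active transition matrix on $\mathcal G$, with moves out of $\mathcal G$ replaced by staying put. By Lemmas 1 and 2(i), it is irreducible. By (1), (2), (4) and (5), it is reversible with weights
$$\nu(z)=3^{K-|z|}\,\omega^{\delta(z)+\phi(z)}(1-p)^{\psi(z)},$$
which extend the earlier definition of $\nu$.

For non-ground $z\in\mathcal G$ and $x\in A(z)$, we have $K-|z|\le2$. Lemma 2(ii) also gives $|\phi(z)-\phi(x)|\le3g$. With (5) and $p\le1/2$, this yields
$$\omega^{\delta(z)+3g}\,\nu(x)\le\nu(z)\le18\,\omega^{\delta(z)-3g}\,\nu(x).\tag{6}$$

## Appendix A. Proof of Main Result

We write $X\lesssim Y$ if $X\le C_0^KY$ for an absolute constant $C_0$. There are at most $4^K$ matchings. Every transition adds an edge in one of its two directions, and that direction has probability at least $1/(6K)$. Lemma 4 of Appendix C therefore turns a lower bound on the weights along routes into an upper bound on hitting times.

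**1) Recovery.** The passive chain is reversible with weights $G$. On the route of Lemma 2(iii) we have $G\ge3^{-K}\omega^5G(z)$. Hence, from any state, the passive chain reaches a ground state in expected time $\lesssim\omega^{-5}$.

**2) Loading.** From a ground state $x$, follow a shortest walk to $x^\circ$, realizing each flip by Lemma 2(i). By Lemma 1(ii) and (6), the whole route has $\nu\ge\omega^{5+5g}\nu(x)$.

From a non-ground $z\in\mathcal G$, first go to some $x\in A(z)$. By (6), this initial part satisfies the same bound, and $\nu(x)\ge\nu(z)/18$.

Hence, from any state, $\tilde P$ reaches $x^\circ$ in expected time $\lesssim\omega^{-5-5g}=\omega^{-21/4}$. Let $\tau\lesssim\omega^{-21/4}$ bound the expected times in both steps 1 and 2.

**3) Leaks.** Let $\lambda$ be the maximum, over ground states $x$, of the probability that the active chain started at $x$ leaves $\mathcal G$ before it next visits a ground state.

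Adding an edge lowers $\delta$. So an exit from $z$ releases an edge $e$ with $\delta(z-e)\ge6$, and (4) gives $v_e\ge6-\delta(z)-g$. The exit probability at $z$ is therefore at most $\omega^{6-\delta(z)-g}$.

Couple the active chain with $\tilde P$ until the first exit. Before the next ground state, $\tilde P$ visits only $x$ and states $z$ with $x\in A(z)$. The expected number of visits to $z$ is at most $\nu(z)/\nu(x)$. By (6),
$$\lambda\lesssim\omega^{6-4g}=\omega^{29/5}.$$

**4) Conclusion.** Put $t_0=\lceil\omega^{-11/2}\rceil=\lceil\epsilon^{-11/10}\rceil$. Start from any possible pair of matching and adversary mode.

The first ground state is reached in expected time at most $2\tau$. Indeed, an active chain reaches a ground state or exits within expected time $\tau$, and after an exit step 1 applies.

From that ground state, couple the process with $\tilde P$. The coupling fails before time $t_0$ with probability at most $t_0\lambda$. By Markov's inequality, the coupled chain has not visited $x^\circ$ by time $t_0$ with probability at most $3\tau/t_0$.

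At any given time after visiting $x^\circ$, the coupled chain is at $z$ with probability at most $\nu(z)/\nu(x^\circ)$. By Lemma 1(i) and (6), this is at most $18\omega^{1-3g}$ unless $z$ is a loaded ground state. Therefore
$$\Pr(Z_{t_0}\text{ is not a loaded ground state})\le t_0\lambda+\frac{3\tau}{t_0}+18\cdot4^K\omega^{1-3g}\lesssim\omega^{1/4}=\epsilon^{1/20}.$$
This is at most $\epsilon^{1/40}$ when $b\ge CK$ and $C$ is large enough. The matching and the mode together form a Markov chain, and the starting pair was arbitrary. So the bound holds at every $t\ge t_0$. ∎

*Proof of Corollary 1.* Let $n=\lceil\log_2(b/p)\rceil$. Then $20n\le K$ and $b\le p\,2^n$. If $C'$ is large enough, we also have $b\ge20Cn$ and $\epsilon^{1/40}\le1/2$.

Take $\lfloor K/(20n)\rfloor$ disjoint copies of the instance, which together contain at least $K/2$ players. Give each remaining player a private arm. Run the adversary in every copy, using one common coin per step so that its strength is $p$.

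Each copy, with its mode, is a lazy version of the chain above and has the same stationary distributions. It therefore loses at least $1/2000$ per player. Summing over the copies gives the claim. ∎

## Appendix B. Proof of the Guarantees

### A. Proof of Theorem 2

By Lemma 3, $\pi$ is stationary for a chain of the form (1), where $s$ may depend on the state and the arm. This chain is irreducible through the empty matching.

Suppose that $\pi(z)\le B\epsilon^{J_1-u(z)}$ for all $z$. Then $E_\pi\,e^{b(J_1-u)}\le B(d+1)^K$, and Jensen's inequality bounds the loss by $b^{-1}\ln\big(B(d+1)^K\big)$. We find $B$ by comparing $z$ with an optimal matching $z^*$.

(a) Let $s_m$ be the probability that arm $m$ is not attacked. The chain is reversible with weights $G(z)\prod_{(k,m)\in z}s_m$, so $B=(d/(1-p))^K$ works.

(b) Attacks multiply the weight of each spanning tree by a factor between $(1-p)^{(d+1)^K}$ and 1. The Markov chain tree theorem gives
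$$\frac{\pi(z)}{\pi(z^*)}\le(1-p)^{-(d+1)^K}\frac{G(z)}{G(z^*)}.$$
So $B=d^K(1-p)^{-(d+1)^K}$ works.

(c) Fix $e=(k,m)\in z^*$. In stationarity, $e$ is added as often as it is removed. Hence
$$\pi(k\text{ and }m\text{ are both unmatched})\le\frac{d\,\epsilon^{u_e}}{1-p}.$$
Let $f_e(z)$ be the utility of the edge of $z$ at $k$ plus that of the edge at $m$, with absent edges counting as zero. Let $z'$ be $z$ with these edges removed. At most two releases lead from $z$ to $z'$, so $\pi(z')\ge\pi(z)\epsilon^{f_e(z)}/K^2$.

The map $z\mapsto z'$ has at most $(d+1)(K+1)\le4Kd$ preimages at each point. Therefore
$$E_\pi\,\epsilon^{f_e}\le\frac{4K^3d^2}{1-p}\,\epsilon^{u_e}.$$
Apply Jensen's inequality, sum over $e\in z^*$, and use $\sum_{e\in z^*}f_e(z)\le2u(z)$. ∎

### B. Proof of Theorem 3

A state records which players are content and their baselines. There are at most $S=(3M)^K$ states. We may assume $S^2\epsilon^\gamma\le1/6$, since otherwise the claim is trivial.

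A player that ends a step with baseline arm $m$ pulled $m$ in that step. A positive baseline utility is adopted only by a player who is alone on its arm. By induction, the baselines with positive utility form a matching. Put
$$c(z)=\sum_{k\text{ content}}(1-\bar u_k).$$
Then $c(z^*)=K-J_1$, and every other reachable all-content state has $c\ge K-J_2$.

Take the transition matrix given by Lemma 3. Let $q=1-(1-\epsilon^\kappa)^K$ be the probability that someone experiments in an all-content state. Let $\hat P$ be this matrix with each all-content row conditioned on an experiment. Put $F(z)=q\pi(z)$ for all-content $z$, and $F(z)=\pi(z)$ otherwise. Then $F\hat P=F$.

Call a state *mixed* if both moods occur in it. We claim that
$$\hat P(z,z')\le\epsilon^{\,c(z')-c(z)+\gamma\mathbf 1\{z\text{ all-content}\}+\gamma\mathbf 1\{z'\text{ mixed}\}}.\tag{7}$$
To see this, condition on the pulled arms and the attack. Let $I$ be the set of content players who do not experiment. Each player outside $I$ that is content in $z'$ has passed an independent test of probability $\epsilon^{1-\bar u_k}$. The product of these probabilities is at most $\epsilon^{c(z')-c_I}$, where $c_I$ is the contribution of $I$ to $c(z)$.

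We always have $c_I\le c(z)$. If $z$ is all-content, someone experiments, so $c_I\le c(z)-\gamma$. If $z'$ is mixed, some player has also passed a test of probability $\epsilon^\beta$. This proves (7).

Let $h_0,h_1,h_2$ be the sums of $F(z)\epsilon^{-c(z)}$ over the all-discontent, mixed and all-content states. By (7),
$$h_1\le S\epsilon^\gamma(h_0+h_1+h_2),\qquad h_2\le S(h_0+h_1+\epsilon^\gamma h_2).$$
The second inequality gives $h_2\le2S(h_0+h_1)$. The first then gives $h_1\le(h_0+h_1)/2$. So $h_1\le h_0$ and $h_2\le4Sh_0$, and in particular $h_0>0$.

Since $q\le K\epsilon^\kappa\le S\epsilon^{K-J_2}$,
$$q\,(1-\pi(z^*))\le h_2\epsilon^{K-J_2}+q(h_0+h_1)\le6Sh_0\epsilon^{K-J_2}.$$
The unattacked transition from the all-discontent state to $z^*$ gives
$$q\ge F(z^*)\ge h_0(1-p)M^{-K}\epsilon^{K-J_1}.$$
Dividing the first bound by the second completes the proof. ∎

## Appendix C. Preliminaries on Markov Chains

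The *Markov chain tree theorem* [18] concerns a finite irreducible chain. It states that the stationary probability of $z$ is proportional to the sum, over spanning trees directed towards $z$, of the product of their transition probabilities.

We also use three standard facts [17, Chapters 1 and 9] about a finite irreducible chain that is reversible with weights $\nu$.

- For all $t$, $P^t(x,z)\le\nu(z)/\nu(x)$.
- The expected number of visits to $z$ in one excursion from $x$ back to $x$ is $\nu(z)/\nu(x)$.
- Starting from $z$, the expected number of visits to $z$ before hitting a set $A$ is $\nu(z)\mathcal R(z,A)$. Here $\mathcal R$ is the effective resistance for the conductances $\nu(y)P(y,y')$.

**Lemma 3.** *For either algorithm and any adversary of strength $p$, every long-run law is stationary under some adversary of strength $p$ whose attack distribution depends only on the current state.*

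**Lemma 4.** *Consider an irreducible chain on at most $S$ states that is reversible with weights $\nu$. Suppose that from each state $z$ there is a path to $A$ whose conductances are all at least $\theta\nu(z)$. Then the expected time to hit $A$ from any state is at most $S^2/\theta$.*

Both lemmas are standard, and we include their proofs.

## Appendix D. Proof of Lemmas

*Proof of Lemma 1.* Order the bits as $s_1,t_1,\dots,s_n,t_n,y_{2n},\dots,y_1$. Each guard is a satisfiable condition on earlier bits. By induction, every initial segment of bits can be set arbitrarily, which proves connectivity.

Let $D_i$ be the least number of legal flips between a configuration satisfying $L_i$ and one satisfying $R_i$. The pair $(s_i,t_i)$ can move only along the path $00-10-11-01$. The three moves require $L_{i-1}$, $R_{i-1}$ and $L_{i-1}$ in turn. So $D_1=3$ and $D_i\ge2D_{i-1}$, which gives $D_n\ge2^n$.

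Take a shortest walk from $x$ to $x^\circ$. No load bit is switched on and later off. Otherwise we could delete two such consecutive flips of that bit, because guards only ever ask a load bit to be 0.

When $y_j$ with $j<2n$ is switched on, $y_{j+1}$ is 0 and must be switched on later. So the load bits that are switched on, if any, are $y_{j_0},y_{j_0+1},\dots,y_{2n}$, in this order. Their guards alternate between $L_n$ and $R_n$, and the last requires $R_n$, whereas $x^\circ$ satisfies $L_n$. Each of these switches is therefore followed by at least $2^n$ steps before the next switch or the end of the walk.

For (i), this gives $\psi(x)\ge r2^n$. Also $\phi(x)\ge\phi(x^\circ)-gr$. Now apply (3).

For (ii), suppose that $r'$ load bits are switched on between $x$ and $x'$. The counter penalties total $g$, so $\phi(x')\le\phi(x)+g(r'+1)$. Also $\psi(x)-\psi(x')\ge(r'-1)^+2^n$. By (3),
$$\nu(x')/\nu(x)\ge\omega^{g(r'+1)-(r'-1)^+}\ge\omega^{2g}.\qquad∎$$

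*Proof of Lemma 2.* (i) By symmetry, consider a flip from 0 to 1. The guard holds, so the outer arms of $P_1,\dots,P_4$ are free, and they are distinct. For $j=0,1,2,3$, perform four moves:

1. $P_{j+1}$ releases $c_{j+1}$.
2. $P_{j+1}$ takes its outer arm.
3. $P_j$ releases its outer arm.
4. $P_j$ takes $c_{j+1}$.

The resulting defects are at most $5,4,5,1$, and they are positive until the end of the route.

(ii) There are at most two holes at any time. Releasing an inner arm creates two holes, so it can happen only when there are none. In particular, at most one inner arm is free at a time. While an inner arm is free, we regard its gadget's token as staying at its previous position.

A token moves only when an inner arm is released by one player $Q$ and next taken by the other adjacent player $P$. No other inner edge changes in between, so the token moves from $P$ to $Q$.

Let $z'$ be the state just after the release, and $z''$ the state just before the arm is taken. In $z'$ the holes are the arm and $Q$. In $z''$ they are the arm and $P$. So in each of these states every other player is matched, and there is at most one side edge.

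At least one of $P,Q$ has index 1, 2 or 3. If $P$ does, it holds a side edge in $z'$. If $Q$ does, it holds a side edge in $z''$. In such a state the other gadgets have no holes and no side edges. This gives three facts.

- A token moves only while all other tokens are at position 0 or 4.
- If a token moves to $j\in\{1,2,3\}$, then in $z''$ player $P_j$ holds its side edge while every other gadget occupies the end arm given by its token. So the $j$th condition of the guard holds for the other bits.
- If a token moves to 0 or 4, the new state has no holes and all tokens at ends. So it is a ground state.

By the first and third facts, at most one token moves along the route. By the second, it can pass from one end to the other only if its guard holds in $x$. This proves the claim about ground states. Any other gadget agrees with $x$ unless it contains one of the at most two holes of $z$, which proves the remaining claim.

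(iii) For a non-ground $z$, it suffices to find a route with $v\ge v(z)-5$ that ends at a strictly larger weight. Repeating this must end at a ground state.

Suppose first that an inner arm $c_j$ is free. While $j>1$ and $P_{j-1}$ holds $c_{j-1}$, move that player to $c_j$ and decrease $j$. Each such move loses 4 and regains 4. Eventually $P_{j-1}$ is off the inner arms. It releases its outer arm if it holds it, losing at most 2, and takes $c_j$, gaining 4.

Suppose instead that all inner arms are matched. Let $r\ge1$ be the number of gadgets whose token player is not on an end arm of its own gadget. Only these $r$ players can hold side edges, and the $2r$ end arms of their gadgets can be occupied only through side edges. So one of those end arms is free.

In the gadget of that arm, the token player releases its side edge if it has one, losing at most 1. Now move the token towards the free end. At each move the next player releases an inner arm and the token player takes it, losing 4 and regaining 4. Finally the end player takes the free end arm and gains at least $2-g$. The weight never drops by more than 5, and it rises by at least $1-g$ overall. ∎

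*Proof of Lemma 3.* Pass to a subsequence along which the time-averaged joint law of the state and the attack set converges. At states with $\pi(z)>0$, use the conditional attack distribution of the limit. At other states, use no attack. The bound $p$ is preserved under averaging and limits. The averaged laws of $Z_t$ and $Z_{t+1}$ differ by at most $1/T$ at each state, so $\pi$ is stationary. ∎

*Proof of Lemma 4.* We may take the paths to be simple. By Rayleigh monotonicity, $\mathcal R(z,A)\le S/(\theta\nu(z))$. The expected number of visits to $z$ before hitting $A$ is largest when the chain starts at $z$, and is then at most $S/\theta$. Sum over $z$. ∎
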